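# Approximation thresholds for two-level hub trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms; Hardness of approximation; Hierarchical network design; Spanning tree; Steiner tree

## Abstract

In a two-level hub network, hubs are opened at a cost, and an edge joining two hubs costs only a fraction $\lambda$ of its regular price. We study how well such networks can be approximated as a function of $\lambda\in(0,1)$ when edge costs need not be metric. Let $\rho(\lambda)$ be the root of $\lambda(\rho-1)=(1-\lambda)e^{-\rho}$.

For hub spanning trees with unit edge costs, we show that the approximation threshold is exactly $\rho(\lambda)$ for every fixed $\lambda$: a randomized algorithm comes arbitrarily close to this ratio, and any smaller ratio is NP-hard. For general edge costs we determine the threshold up to a vanishing additive term, as $\ln(1/\lambda)-\ln\ln(1/\lambda)+o(1)$ for $\lambda\to0$. For hub Steiner trees it lies between $\rho(\lambda)$ and $\rho(\lambda)+3$. If the hub level must be connected, the threshold for spanning trees is exactly $1/\lambda$, which is the ratio obtained by opening no hubs. These results address both questions left open by Fukunaga, Ravi, Rudenko and Tang.

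## 1. Introduction

A logistics provider opens hubs in order to obtain a discount on the routes between them. In practice this discount is a fixed factor, while the network may be very large. It is therefore natural to ask how much of a given discount an efficient algorithm can realize. We study this question in the model of Fukunaga, Ravi, Rudenko and Tang [1].

**Definition 1** *(Hub Steiner tree (HStT)).* The input is a connected undirected graph $G=(V,E)$, terminals $R\subseteq V$, edge costs $c_e\ge0$, opening costs $f_v\ge0$ and a discount factor $\lambda\in(0,1)$. A solution is a tree $T$ containing $R$ together with a set $H$ of its vertices, called *hubs*. An edge of $T$ is *hub-level* if both its ends are hubs, and $T_H$ denotes the set of these edges. The objective is to minimize $f(H)+\lambda c(T_H)+c(T\setminus T_H)$.

**Definition 2** *(Hub spanning tree (HST)).* The HST problem is the case $R=V$. In the *connected HST* problem we also require that $H$ be empty or induce a connected subgraph of $T$. An instance has *unit edge costs* if $c_e=1$ for all $e\in E$. The graph and the opening costs remain arbitrary.

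Fukunaga et al. proved that the HST problem is NP-hard, and that it is as hard to approximate as set cover when $\lambda=0$. They gave a constant ratio for complete graphs with metric costs. For general costs they obtained ratio $O(\log|R|)$ by a reduction to node-weighted Steiner trees [2,3]. They asked what becomes of their inapproximability result when $\lambda>0$, and proposed the variant with a connected hub level.

For fixed $\lambda>0$, we are not aware of an earlier ratio for the HST problem better than the trivial $1/\lambda$, which a minimum spanning tree without hubs achieves. Krumke et al. [4] studied a closely related node upgrading problem, and their bicriteria guarantee also loses a factor logarithmic in the size of the graph.

Throughout, $\rho=\rho(\lambda)>1$ denotes the unique solution of

$$\lambda(\rho-1)=(1-\lambda)e^{-\rho}.\tag{1}$$

For example, $\rho(1/2)\approx1.28$, $\rho(1/10)\approx2.10$ and $\rho(1/100)\approx3.63$. Taking logarithms in (1) gives $\rho=\ln(1/\lambda)-\ln\ln(1/\lambda)+o(1)$ as $\lambda\to0$.

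The ratio of a randomized algorithm refers to its expected cost. We call $\alpha$ the *approximation threshold* of a problem if, for every $\epsilon>0$, ratio $\alpha+\epsilon$ is achievable in randomized polynomial time and ratio $\alpha-\epsilon$ is NP-hard. We obtain the following results.

1. In Section 2 we show that, for every fixed $\lambda$, any ratio below $\rho$ is NP-hard for the HST problem, even with unit edge costs. We also show that the threshold of the connected HST problem is exactly $1/\lambda$.
2. In Section 3 we give a matching algorithm for the HST problem with unit edge costs. Its threshold is therefore exactly $\rho$ for every fixed $\lambda$.
3. In Section 4 we give a randomized algorithm for the HST problem with general edge costs. Its ratio is at most $\rho+1$ for every $\lambda$, and is $\rho+o(1)$ as $\lambda\to0$.
4. In Section 5 we give a deterministic $(\rho+3)$-approximation algorithm for the HStT problem.

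The function $\rho$ is familiar from problems whose solutions decompose into stars. The value $\rho(1/3)$ is the lower bound of Guha and Khuller [5] for metric facility location, and our first reduction follows their idea. The value $\rho(1/2)$ is the ratio of Robins and Zelikovsky [6] for quasi-bipartite Steiner trees. Closest to our upper bounds, Nutov and Shalom [7] obtained ratio $\rho(1/(\theta+1))$ for activation edge cover with slope $\theta$.

In a hub tree, however, a vertex is both the center of one star and a leaf of another. Treating the stars separately pays for it twice, and the main work in Sections 3 and 4 is to avoid the second payment. Our algorithms sample from a linear relaxation, as has been done for edge-weighted [8] and node-weighted [9] Steiner trees. Our second reduction composes a covering instance with itself, a technique used earlier for group Steiner trees [10] and multilevel facility location [11].

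## 2. Hardness of hub spanning tree problems

Both reductions start from the following gap version of set cover. It is due to Feige [12], and the form with a varying number of sets appears in [13].

**Theorem 2.1** *([12,13]). Fix $\eta>0$. Given subsets $S_1,\dots,S_m$ of a ground set $U$ and an integer $k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the sets cover $U$.*
- *No: for every $\beta\ge0$, any $\beta k$ of the sets leave at least a fraction $e^{-\beta}-\eta$ of $U$ uncovered.*

In [13] the bound is $(1-1/k)^{\beta k}-\eta$, for $\beta$ up to any prescribed constant. This gives the statement above, because $k$ may be assumed large and the claim is vacuous once $e^{-\beta}\le\eta$. We assume that every element lies in some set. Irrational constants below may be replaced by sufficiently close rationals.

**Unrestricted hub level.** The first construction gives the lower bound $\rho$.

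**Reduction 1.** Create a root adjacent to one *set node* for each $S_i$. Create $M$ copies of each element, each adjacent to the nodes of the sets containing that element. Put $N=M|U|$, and choose $M$ so that $m+1\le\eta N$. All edges have unit cost. Each set node has opening cost $\phi N/k$, where $\phi=(1-\lambda)e^{-\rho}=\lambda(\rho-1)$. All other opening costs are zero.

**Theorem 2.2.** *For every fixed $\lambda\in(0,1)$ and $\epsilon>0$, it is NP-hard to approximate the HST problem within $\rho-\epsilon$, even with unit edge costs.*

**Proof.** In the Yes case, open the $k$ sets of a cover and all element copies. Join each set node to the root and each copy to an open set node. The cost is at most $\phi N+\lambda N+m\le(\lambda\rho+\eta)N$.

In the No case, consider a solution that opens $\beta k$ set nodes. A copy of an uncovered element meets no hub-level edge. Since the hub-level edges form a forest, there are at most $(1-e^{-\beta}+\eta)N+m+1$ of them. The tree has at least $N$ edges, so the solution costs at least

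$$\bigl(\beta\phi+\lambda+(1-\lambda)e^{-\beta}-2\eta\bigr)N.$$

This convex function of $\beta$ is minimized at $\beta=\rho$, where it equals $(\lambda\rho^2-2\eta)N$. The gap between the two cases tends to $\rho$ as $\eta\to0$. □

**Connected hub level.** When the hubs must be connected, we can make every discount depend on a long sequence of covering decisions.

**Reduction 2.** Given $\epsilon\in(0,1)$, put $\eta=\frac12e^{-2/\epsilon^2}$ and fix an integer $D>2/(\epsilon\eta)$. By duplicating elements, assume that $|U|\ge1/\epsilon$.

Create a node for every word $\pi$ over $U$ of length at most $D$. For each word $\pi$ of length $j<D$ and each set $S_i$, create a *set node* $(\pi,i)$ of depth $j$. It is adjacent to $\pi$ and to the words $\pi a$ with $a\in S_i$. Attach $M$ *pendant vertices* to each word of length $D$. Put $N=M|U|^D$, and choose $M$ so that there are at most $\epsilon N$ vertices other than the pendant ones.

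All edges have unit cost. A set node of depth $j$ has opening cost $\epsilon N/(Dk|U|^j)$, and all other opening costs are zero. The construction has polynomial size because $D$ is a constant.

**Theorem 2.3.** *For every fixed $\lambda\in(0,1)$, the approximation threshold of the connected HST problem is $1/\lambda$. The lower bound holds even with unit edge costs.*

**Proof.** Every solution costs at least $\lambda$ times the cost of a minimum spanning tree. This gives the upper bound. For the lower bound we use Reduction 2.

In the Yes case, open all words, all pendant vertices, and all nodes $(\pi,i)$ with $S_i$ in a fixed cover. The hubs induce a connected subgraph, and we extend a spanning tree of it to the whole graph. Each depth contributes $\epsilon N/D$ to the opening cost. The total cost is at most $(\lambda+2\epsilon)N$.

In the No case, we claim that every solution costs at least $(1-\epsilon)N$. Suppose that some solution is cheaper. Then $f(H)<N$. All $N$ pendant edges belong to the tree, so more than an $\epsilon$ fraction of the words of length $D$ are hubs. In particular, two of these hubs have different first letters.

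Call a word *reached* if it is a prefix of a hub of length $D$. Let $p_j$ be the fraction of words of length $j$ that are reached, so that $1=p_0\ge\dots\ge p_D>\epsilon$. If $\pi a$ is reached, then there are hubs both inside and outside the branch below $\pi a$. A path of hubs between them contains a node $(\pi,i)$ with $a\in S_i$.

Let $\beta_jk|U|^j$ be the number of open set nodes of depth $j$. Since $f(H)<N$, we have $\sum_j\beta_j<D/\epsilon$. Hence at least $D/2$ depths satisfy $\beta_j\le2/\epsilon$. At such a depth, a reached word $\pi$ has on average at most $(\beta_j/p_j)k\le(2/\epsilon^2)k$ open nodes $(\pi,i)$. We apply the No condition to each reached word and use the convexity of $e^{-\beta}$ to get

$$p_j-p_{j+1}\ge p_j\bigl(e^{-2/\epsilon^2}-\eta\bigr)\ge\epsilon\eta.$$

Summing gives $1\ge D\epsilon\eta/2>1$, a contradiction. The gap $(1-\epsilon)/(\lambda+2\epsilon)$ tends to $1/\lambda$ as $\epsilon\to0$. □

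## 3. Hub spanning tree with unit edge costs

Let $n=|V|$ and $a_v=1-f_v/(1-\lambda)\le1$. Let $\kappa(H)$ be the number of components of $G[H]$. The best tree for a hub set $H$ has $|H|-\kappa(H)$ hub-level edges, so the total cost is

$$n-1+(1-\lambda)\Phi(H),\qquad\text{where }\Phi(H)=\kappa(H)-\sum_{v\in H}a_v.$$

Write $\Gamma(S)$ for the set of neighbors of $S$ outside $S$. We minimize $z(V)-\sum_va_vy_v$ over $y,z\in[0,1]^V$ subject to

$$z(S)+y(\Gamma(S))\ge y_u\qquad\text{for all }u\in S\subseteq V.\tag{2}$$

These constraints can be separated by minimum cut computations. The optimal value $\Phi^*$ is at most $\min_H\Phi(H)$, since $y$ may indicate $H$ and $z$ may indicate one vertex in each component of $G[H]$.

**Algorithm 1.** Compute an optimal solution $(y,z)$ and put $w_v=\rho y_v$.

1. At time $0$, open $A=\{v:a_v\ge0,\ w_v\ge1/3\}$.
2. Give each $v\notin A$ an independent exponential clock of rate $y_v$. Open $v$ when its clock rings, provided this happens by time $\rho$.
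3. Close every hub that has no open neighbor, and return the best tree for the remaining hubs.

**Theorem 3.1.** *With unit edge costs, Algorithm 1 has expected cost at most $\rho\cdot\mathrm{OPT}+\rho-1$.*

**Proof.** For the analysis, let marks fall on each vertex $v$ at rate $z_v$, independently of everything else. Suppose that a component $K$ of the open vertices appears at time $s$. Call it *quiet* if, during $(s,\rho]$, no vertex of $\Gamma(K)$ opens and no mark falls in $K$. All vertices of $\Gamma(K)$ are closed at time $s$. By (2), the conditional probability that $K$ is quiet is at most $e^{-(\rho-s)y_u}$ for every $u\in K$.

Each component present at time $\rho$ is quiet or contains a mark. The expected number of marks is $\rho z(V)$. We charge the quiet components to vertices as follows.

A component created by opening $v\notin A$ is charged to $v$. The expected charge is at most

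$$\int_0^\rho y_ve^{-sy_v}e^{-(\rho-s)y_v}\,ds=w_ve^{-w_v}.$$

A quiet component of $G[A]$ with at least two vertices charges $1/2$ to each of them. A quiet component $\{v\}$ of $G[A]$ is closed in Step 3. It then contributes $0=-a_v+a_v$ to $\Phi$, so a charge of $a_v$ suffices. Hence the expected charge to $v\in A$ is at most $\max\{a_v,1/2\}e^{-w_v}$.

Put $h(w)=w-1+e^{-w}$. A vertex $v\notin A$ is opened with probability $w_v-h(w_v)$. Therefore

$$\mathbb E\,\Phi(H)\le\rho z(V)-\sum_va_vw_v+\sum_v\Delta_v=\rho\Phi^*+\sum_v\Delta_v,$$

where

$$\Delta_v=\begin{cases}a_v(w_v-1)+\max\{a_v,1/2\}e^{-w_v}&\text{if }v\in A,\\ a_vh(w_v)+w_ve^{-w_v}&\text{if }v\notin A.\end{cases}$$

The function $h$ is nonnegative and increasing on $[0,\infty)$, and $h(\rho)\ge h(1)=1/e$. We check that $\Delta_v\le h(\rho)$ in every case.

- If $v\in A$, and $w_v\ge1$ or $a_v\ge1/2$, then $\Delta_v\le h(w_v)\le h(\rho)$.
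- For any other $v\in A$, we have $\Delta_v\le\frac12e^{-1/3}<1/e$.
- If $a_v<0$, then $\Delta_v\le w_ve^{-w_v}\le1/e$.
- If $a_v\ge0$ and $w_v<1/3$, then $\Delta_v\le w_v-1+(1+w_v)e^{-w_v}\le w_v<1/e$.

By (1), $(1-\lambda)h(\rho)=\rho-1$. The expected cost is thus at most

$$n-1+\rho(1-\lambda)\Phi^*+(\rho-1)n\le\rho\cdot\mathrm{OPT}+\rho-1.\qquad\square$$

Since $\mathrm{OPT}\ge\lambda(n-1)$, the additive term is at most $\epsilon\cdot\mathrm{OPT}$ unless $n$ is bounded in terms of $\lambda$ and $\epsilon$. In that case we enumerate all hub sets. Theorems 2.2 and 3.1 now give the following.

**Corollary 3.2.** *For every fixed $\lambda\in(0,1)$, the approximation threshold of the HST problem with unit edge costs is exactly $\rho(\lambda)$.*

## 4. Hub spanning tree with general edge costs

This section proves the following theorem, in which $\lambda$ may be part of the input.

**Theorem 4.1.** *The HST problem has a randomized polynomial-time algorithm whose ratio is at most $\rho+1$ for every $\lambda\in(0,1)$, and is $\rho+O(\ln^2\rho/\rho)$ as $\lambda\to0$.*

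Sampling hubs at rate $\rho$ and then opening the missing ends of the tree edges gives ratio $\rho+1$. To remove the additive $1$, we let a sampled hub open a small random fraction of its potential children. These children then serve both as ends of their parent edges and as part of the sample.

**The relaxation.** We use a directed version of the two-layer graph of [1]. Fix a root $r$. Each orientation $(u,v)$ of an edge has a hub-level variable $x_{uv}\ge0$ and a lower-level variable $\ell_{uv}\ge0$. Each vertex has a variable $z_v\ge0$ for passing from the hub level down to the lower level. Write $x(X,Y)$ for the total $x$-value of the arcs from $X$ to $Y$, and similarly for $\ell$. The constraints are

$$y_v=z_v+\sum_wx_{vw}\le1,\qquad x_{uv}\le y_v,$$

and, for all $\emptyset\ne K\subseteq X\subseteq V$ with $r\notin K$,

$$\ell(K,V\setminus K)+x(X,V\setminus X)+z(X\setminus K)\ge1.\tag{3}$$

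We minimize $F+C$, where $F=\sum_vf_vy_v$ and $C=\sum_{(u,v)}c_{uv}(\lambda x_{uv}+\ell_{uv})$.

Constraints (3) say that the lower copy of each vertex can send a unit of flow to the lower copy of $r$, when moving up a level is unrestricted. The program can therefore be solved in polynomial time. To see that it is a relaxation, orient an optimal tree towards $r$, and set $z_v=1$ for each hub with no outgoing hub-level edge.

We fix an optimal solution, so $F+C\le\mathrm{OPT}$. Taking $X=K$ in (3) and applying Edmonds' theorem [14], we see that $x+\ell$ dominates a convex combination of spanning arborescences. Thus a minimum spanning tree of $G$ costs at most $C/\lambda$.

**Algorithm 2.** The parameters are durations $s_1,s_2\ge0$ and a probability $p\le1/4$. Vertices are *called* by independent Poisson processes, and a called vertex is opened.

1. For a duration $s_1$, call each $v$ as a *leader* at rate $(1-p)y_v$, and *alone* at rate $pz_v$. Whenever $v$ is called as a leader, each neighbor $u$ independently becomes a *follower* with probability $px_{uv}/y_v$ and is opened too.
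2. For a duration $s_2$, call each $v$ alone at rate $y_v$.
3. Let $H$ be the set of opened vertices. Compute a minimum spanning tree for the costs
$$\tilde c_{uv}=\min\{c_{uv},\ \lambda c_{uv}+f(\{u,v\}\setminus H)\}.$$
Open the missing ends of each tree edge that uses the second term.

In Step 1, a vertex $u$ is called or becomes a follower at rate at most $(1-p)y_u+pz_u+p\sum_vx_{uv}=y_u$. Hence $\mathbb Ef(H)\le(s_1+s_2)F$. Let $\kappa_\alpha$ be the number of components of the graph $\tilde G_\alpha=(V,\{e:\tilde c_e\le\alpha\})$. By Kruskal's algorithm, the expected cost of the output is at most

$$(s_1+s_2)F+\int_0^\infty(\mathbb E\kappa_\alpha-1)\,d\alpha.\tag{4}$$

**A single cost threshold.** Fix $\alpha\ge0$. Let $\mathcal P_0$ be the partition of $V$ into the components of $(V,\{e:c_e\le\alpha\})$, and put $n_0=|\mathcal P_0|-1$. Every partition below is a coarsening of $\mathcal P_0$.

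Call an arc $(u,v)$ *cheap* if $\lambda c_{uv}\le\alpha$, and *affordable* if $\lambda c_{uv}+f_u\le\alpha$. A cheap arc gives an edge of $\tilde G_\alpha$ if both its ends are in $H$. An affordable arc does so if its head is in $H$. For $K\subseteq V$ define

$$b(K)=\sum_{\substack{u\in K\\ c_{uv}>\alpha}}\ell_{uv}+\sum_{\substack{u\in K\\ (u,v)\text{ not cheap}}}x_{uv}.$$

Define $d(K)$ in the same way, with "affordable" in place of "cheap". Put $b=b(V)$ and $d=d(V)$. As functions of $\alpha$, these quantities satisfy

$$\int_0^\infty n_0\,d\alpha\le C/\lambda,\qquad\int_0^\infty b\,d\alpha=C,\qquad\int_0^\infty d\,d\alpha\le F+C.\tag{5}$$

Let $N(K)$ be the set of vertices outside $K$ that receive an affordable arc from $K$. Let $x'$ be the restriction of $x$ to the cheap arcs.

**Lemma 4.2.** *Let $K$ be a nonempty union of parts of $\mathcal P_0$ with $r\notin K$, and let $N=N(K)$. Then*

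*(i) $y(N)\ge1-d(K)$;*

*(ii) $z(N)+\sum_{v\notin K\cup N}\min\{y_v,x(N,v)\}\ge1-d(K)$;*

*(iii) $\sum_{v\notin K}\min\{y_v,x'(K,v)\}\ge1-b(K)$.*

**Proof.** Every edge leaving $K$ costs more than $\alpha$. A vertex $v\in X\setminus K$ contributes at most $y_v$ to (3), through $z_v$ and its outgoing arcs. For (i), apply (3) with $X=K\cup N$, and note that no arc from $K$ to $V\setminus X$ is affordable. For (ii), add to this set $X$ all $v\notin K\cup N$ with $y_v<x(N,v)$. For (iii), let $X$ consist of $K$ and all $v\notin K$ with $y_v<x'(K,v)$. □

The *star* of $v$ is $\mathrm{St}(v)=\{v\}\cup\{u:(u,v)\text{ is affordable}\}$. If $v\in H$, its star is connected in $\tilde G_\alpha$. For a partition $\mathcal P$, let $m_v(\mathcal P)$ be the number of parts meeting $\mathrm{St}(v)$, minus one. Lemma 4.2(i) gives

$$g(\mathcal P):=\sum_vy_vm_v(\mathcal P)=\sum_{K\in\mathcal P}y(N(K))\ge|\mathcal P|-1-d.\tag{6}$$

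We repeatedly use the following consequence of Grönwall's inequality. Suppose that, in every state of a finite Markov process, a quantity $Z$ has expected rate of decrease at least $a(Z-\beta)$. Then

$$\mathbb EZ_s\le\beta+e^{-as}(\mathbb EZ_0-\beta).\tag{7}$$

The next lemma shows that the correlation among followers reduces the merging rate only by a term of order $p^2$.

**Lemma 4.3.** *Start with $\mathcal P=\mathcal P_0$. Whenever a vertex is called or becomes a follower, merge all parts that meet its star. At the end of Step 1,*

$$\mathbb E|\mathcal P|-1\le d+e^{-(1-3p^2)s_1}n_0.$$

**Proof.** Fix the current partition. Calling $v$ alone reduces $|\mathcal P|$ by the number of parts $K$ with $v\in N(K)$.

Now suppose that $v$ is called as a leader, and let $K_0$ be its part. We record merges by pointers between parts. Each $K$ with $v\in N(K)$ gets a *leader pointer* to $K_0$. For any other part $K\ne K_0$, each follower $w\in N(K)$ gives $K$ a *follower pointer* to the part containing $w$, independently with probability $\min\{1,y_v/x(N(K),v)\}$. The expected number of follower pointers of $K$ is

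$$p\min\{1,x(N(K),v)/y_v\}\le p.$$

Call a follower pointer from $K$ to $K'$ *clean* if $K$ has no other pointer and $K'$ has no follower pointer. Suppose the pointer is due to $w$. The other pointers of $K$ are due to other followers. So are the follower pointers of $K'$, since $w\in K'$ and hence $w\notin N(K')$. By independence, a pointer is clean with conditional probability at least $1-2p$.

The leader pointers and the clean pointers form a forest. Indeed, each part has at most one of them and $K_0$ has none. A clean pointer leads to a part that has no pointer or has a leader pointer, so there is no cycle. Each of these pointers therefore reduces $|\mathcal P|$ by one.

Consequently, a part $K\not\ni r$ with $N=N(K)$ contributes at least

$$(1-p)y(N)+pz(N)+p(1-p)(1-2p)\sum_{v\notin K\cup N}\min\{y_v,x(N,v)\}$$

to the expected rate of decrease. By Lemma 4.2(i) and (ii), this is at least

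$$\bigl(1-p+p(1-3p)\bigr)(1-d(K))=(1-3p^2)(1-d(K)).$$

Summing over $K$ and applying (7) proves the lemma. □

The term $d$ in Lemma 4.3 includes the second payment of the opening costs. We now replace it by $b$, up to a small error. For this we separate the dense portions of the instance from the rest, using a principal partition in the sense of [15]. This partition is needed only in the analysis.

**Lemma 4.4.** *For every $\gamma\in(0,1)$,*

$$\mathbb E\kappa_\alpha-1\le b+e^{-ps_1/2}\frac d\gamma+e^{-(1-\gamma)s_2}\Bigl(e^{-(1-3p^2)s_1}n_0+d+\frac{s_1d}\gamma\Bigr).$$

**Proof.** Let $\mathcal S$ minimize $g(\mathcal S)-(1-\gamma)|\mathcal S|$ among all coarsenings of $\mathcal P_0$. Comparison with the partition $\{V\}$ gives $g(\mathcal S)\le(1-\gamma)(|\mathcal S|-1)$. Together with (6), this implies

$$g(\mathcal S)\le|\mathcal S|-1\le d/\gamma.\tag{8}$$

We follow two further partitions.

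- The partition $\mathcal Q$ starts as $\mathcal P_0$. When $v$ is called or becomes a follower, we merge the parts meeting $\mathrm{St}(v)\cap S$, separately for each $S\in\mathcal S$.
- The partition $\mathcal R$ starts as $\mathcal S$. We merge two parts whenever a cheap arc goes from a follower in one to its leader in the other.

At the end, $\mathcal Q$ refines $\mathcal S$, and each part of $\mathcal Q$ lies in one component of $\tilde G_\alpha$. Adding $|\mathcal Q|-|\mathcal S|$ edges to $\tilde G_\alpha$ therefore puts each part of $\mathcal S$ in one component. The same then holds for each part of $\mathcal R$. Hence

$$\kappa_\alpha\le|\mathcal R|+|\mathcal Q|-|\mathcal S|.\tag{9}$$

First consider $\mathcal R$. When $v$ is called as a leader, a part $K\not\ni v$ merges with the part of $v$ with probability at least

$$1-e^{-px'(K,v)/y_v}\ge p(1-p/2)\min\{1,x'(K,v)/y_v\}.$$

Since $(1-p)(1-p/2)\ge1/2$, Lemma 4.2(iii) shows that $|\mathcal R|$ decreases during Step 1 at expected rate at least $\frac p2(|\mathcal R|-1-b)$. By (7) and (8),

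$$\mathbb E|\mathcal R|-1\le b+e^{-ps_1/2}d/\gamma.$$

Next consider $\mathcal Q$ at the end of Step 1. The partition $\mathcal P$ of Lemma 4.3 is obtained from $\mathcal Q$ by at most $m_v(\mathcal S)$ further merges for each opened vertex $v$. Each $v$ has been opened with probability at most $s_1y_v$. So at that time

$$\mathbb E|\mathcal Q|-|\mathcal S|\le\mathbb E|\mathcal P|-1+s_1g(\mathcal S)\le e^{-(1-3p^2)s_1}n_0+d+s_1d/\gamma.$$

In Step 2, calling $v$ reduces $|\mathcal Q|$ by exactly $m_v(\mathcal Q)-m_v(\mathcal S)$. The expected rate of decrease is $g(\mathcal Q)-g(\mathcal S)$, which is at least $(1-\gamma)(|\mathcal Q|-|\mathcal S|)$ by the choice of $\mathcal S$. By (7), Step 2 multiplies the last bound by $e^{-(1-\gamma)s_2}$. Substituting in (9) completes the proof. □

**Proof of Theorem 4.1.** First take $s_1=0$ and $s_2=\rho$. Merging the star of each called vertex and applying (6) and (7) gives

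$$\mathbb E\kappa_\alpha-1\le(1-e^{-\rho})d+e^{-\rho}n_0.$$

By (4), (5) and (1), the expected cost is at most

$$\rho F+(1-e^{-\rho})(F+C)+e^{-\rho}C/\lambda\le(\rho+1)F+\rho C.$$

For large $\rho$, take instead

$$p=\frac{12\ln\rho}\rho,\qquad\gamma=\frac1{\rho^2},\qquad s_1=\frac\rho2,\qquad s_2=\frac{1+3p^2}{1-\gamma}\cdot\frac\rho2.$$

Then $(1-3p^2)s_1+(1-\gamma)s_2=\rho$ and $e^{-ps_1/2}=\rho^{-3}$. Lemma 4.4 gives

$$\mathbb E\kappa_\alpha-1\le b+e^{-\rho}n_0+\Bigl(\frac1\rho+e^{-\rho/2}\Bigl(1+\frac{\rho^3}2\Bigr)\Bigr)d.$$

By (4) and (5), the expected cost is at most

$$(s_1+s_2)F+(1+e^{-\rho}/\lambda)C+O(1/\rho)(F+C).$$

Here $s_1+s_2=\rho+O(\ln^2\rho/\rho)$, and $1+e^{-\rho}/\lambda=\rho+e^{-\rho}$ by (1). Returning the better of the two solutions gives both guarantees. □

Together with Theorem 2.2, this yields the following.

**Corollary 4.5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the ratios achievable for the HST problem in randomized polynomial time is $\ln(1/\lambda)-\ln\ln(1/\lambda)+o(1)$ as $\lambda\to0$.*

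## 5. Hub Steiner tree

Theorem 2.2 also applies to the HStT problem. We show that it is tight there up to an additive constant, using the relative greedy method [16,7].

We use the node-weighted graph $G'$ of [1, Reduction 2]. Each vertex $v$ has a lower copy of weight zero and a hub copy of weight $f_v$, joined by an edge of cost zero. For each edge $uv$, the two hub copies are joined at cost $\lambda c_{uv}$, and the other three pairs of copies at cost $c_{uv}$. The terminals are the lower copies of $R$.

By the proof of [1, Theorem 3.2], a Steiner tree in $G'$ can be converted to an HStT solution of no greater cost. Conversely, an HStT solution gives a Steiner tree in $G'$ whose node cost and edge cost are each no greater.

**Reduction 3.** Let $\omega$ denote the node weights of $G'$. Let $\mathrm{dist}(u,v)$ be the minimum cost of a path from $u$ to $v$, excluding the weights of its ends. A *facility* is a pair $(v,s)$ of a node and a terminal. Its price is $\omega(v)+\mathrm{dist}(v,s)$, and it offers an edge $ss'$ of cost $\mathrm{dist}(v,s')$ for every other terminal $s'$.

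For a set $A$ of facilities, let $P(A)$ be its total price. Let $\nu(A)$ be the cost of a minimum spanning tree on the terminals, using the offered edges and direct edges $ss'$ of cost $\mathrm{dist}(s,s')$. The underlying paths contain a Steiner tree of cost at most $P(A)+\nu(A)$.

**Theorem 5.1.** *For every $\lambda\in(0,1)$, the HStT problem has a deterministic polynomial-time algorithm with ratio $\rho+2+\ln2<\rho+3$.*

**Proof.** Start with $A=\emptyset$. Repeatedly add the facility with the largest decrease of $\nu$ per unit price, as long as the decrease exceeds the price.

The function $\nu$ is nonincreasing and supermodular, because it is an integral over cost thresholds of the number of components minus one. So for any set $O$ of facilities, whenever $\nu(A)>\nu(O)$, some facility has ratio at least $(\nu(A)-\nu(O))/P(O)$. Thus the algorithm stops with $\nu(A)-\nu(O)\le P(O)$. Each unit of decrease costs at most $1$, and at most $P(O)/\xi$ while $\nu-\nu(O)=\xi>0$. For every $t\ge0$ we obtain

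$$P(A)+\nu(A)\le\nu(O)+\int_0^{\nu(\emptyset)}\min\Bigl\{1,\frac{P(O)}\xi\Bigr\}\,d\xi\le\nu(O)+tP(O)+e^{-t}\nu(\emptyset),\tag{10}$$

where we split the integral at $e^{-t}\nu(\emptyset)$.

Let $F^*$ and $C^*$ be the opening cost and the edge cost of an optimal HStT solution. Doubling its tree at the lower level shows that $\nu(\emptyset)\le2C^*/\lambda$.

Root the corresponding tree in $G'$ at a terminal. After pruning and adding pendant copies of cost zero, we may assume that the other terminals are exactly the leaves. Each internal node selects a child through which it reaches a leaf most cheaply. A *leg* of a node $v$ starts with an edge from $v$ to a child and then follows selected children to a leaf. Its cost excludes $\omega(v)$. The legs through unselected children, together with the selected path from the root, partition the tree. Their total cost is at most $F^*+C^*$.

Consider a node $v$ whose legs have costs $L_0\le L_1\le\dots\le L_q$, where leg $0$ is the selected one. Join the leaf of leg $0$ to the leaf of each other leg, in one of two ways.

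- If $q\le t$, use direct edges. They cost at most $\sum_{i\ge1}(L_i+L_0+\omega(v))$.
- If $q>t$, put in $O$ the facility formed by $v$ and the leaf of leg $0$, and use its edges. This contributes at most $t(\omega(v)+L_0)+\sum_{i\ge1}L_i$ to $tP(O)+\nu(O)$.

In both cases the contribution is at most $t\omega(v)+2\sum_{i\ge1}L_i$. Finally, join the root to the leaf of its selected path by a direct edge. These edges connect all terminals, so

$$\nu(O)+tP(O)\le tF^*+2(F^*+C^*).$$

Take $t=\rho+\ln2$. By (1), $e^{-t}\nu(\emptyset)\le(\rho-1+e^{-\rho})C^*\le tC^*$. The theorem now follows from (10). □

## 6. Conclusion

For $\lambda>0$, the logarithmic hardness of hub trees persists with $1/\lambda$ in place of the size of the instance. The threshold for spanning trees is exactly $\rho(\lambda)$ with unit edge costs, and $\rho(\lambda)+o(1)$ with general edge costs as $\lambda\to0$.

Requiring a connected hub level raises the threshold to $1/\lambda$. This increase depends on non-metric costs. In a metric instance, a path through the hubs in the order of an Euler tour of the doubled tree costs at most $2\lambda c(T)$, so connecting the hub level loses at most a factor of three.

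Two gaps remain. We do not know whether the threshold of the HST problem with general edge costs equals $\rho(\lambda)$ for each fixed $\lambda$. We also do not know whether the additive constant in Theorem 5.1 can be replaced by $o(1)$.
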